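# Sharp Thresholds for the Completely Positive Rank of Low-Rank Gaussian Gram Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Completely positive factorization (CPF) writes a symmetric matrix as $A=BB^T$ with $B\ge0$. Algorithms for it often succeed only after $B$ is given more columns than the rank of $A$. This paper determines how many columns are needed in a random model. Let $A=WW^T$, where $W$ is $n\times r$ with independent $N(\kappa,1)$ entries. Suppose that $r\to\infty$, that $r^{2+\varepsilon}\le n\le\exp(r^{o(1)})$, and that $n\Phi(-\kappa)/(r\log\kappa)\to\tau\in(0,\infty)$, where $\Phi$ is the standard normal distribution function. With probability tending to one, the cp-rank of $A$ is $r$ if $\tau<1/2$, and it is $(2-\sqrt{2-2\tau}+o(1))\,r$ if $1/2\le\tau<1$. If $\tau>1$, the matrix is entrywise positive but not completely positive. When the entries of $W$ are conditioned to be nonnegative, the same law governs the factors whose columns stay away from those of $W$. The results concern the existence of factors, not the time needed to compute them.

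## 1 Introduction

A symmetric matrix $A$ is completely positive if $A=BB^T$ for a nonnegative $B$. Such a representation is a completely positive factorization (CPF). The least possible number of columns of $B$ is the cp-rank $r_{cp}(A)$, which we take to be infinite when no CPF exists. A CPF is *strict* if it has $r_{cp}$ columns and *weak* if it has more. These matrices arise in combinatorics, data analysis and nonconvex quadratic optimization [2, 4].

Deciding complete positivity is NP-hard [6], and knowledge of the cp-rank is mainly extremal. If $A$ is completely positive of rank $r\ge2$, then $r\le r_{cp}\le r(r+1)/2-1$, and the upper bound is attained [1]. Matrices of order $n$ with cp-rank close to $n^2/2$ are constructed in [3]. Semidefinite programming gives lower bounds for individual matrices [7, 9], and rigidity theory describes local uniqueness when $r_{cp}=r$ [12]. These results do not say where the cp-rank of a typical low-rank matrix lies between its two extremes.

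The question matters for computation. The methods of [10, 11], and the exterior point method of Zhang and Li [17], start from a full-rank factorization $A=WW^T$. They look for a row-orthonormal $Q$ of order $r\times r_+$ with $WQ\ge0$, and $r_+$ must be chosen in advance. Zhang and Li observed that random instances with $r_{cp}=r$ become difficult in a particular range of parameters. On several such instances, taking $r_+=1.5r$ or $2r$ made the difficulty largely disappear. They also noted that matrices with cp-rank above the rank are hard to construct, and they asked how a weak CPF might be turned into a strict one. Behind these observations lies one question: how much does an additional column buy?

We answer it for Gram matrices of $n$ independent $N(\kappa\mathbf 1,I_r)$ vectors, when $r\to\infty$ and $r^{2+\varepsilon}\le n\le\exp(r^{o(1)})$. Put
$$n_*=\frac{r\log\kappa}{\Phi(-\kappa)}.$$
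To first order, the cp-rank equals $r$ up to $n=n_*/2$. It then grows from $r$ to $2r$ along an explicit curve, and at $n=n_*$ complete positivity is lost. For $0\le x<1$, a factor with $(1+x)r$ columns can accommodate $\big(1-\tfrac12(1-x)^2\big)n_*$ rows and no more. Thus doubling the number of columns doubles the number of rows that can be handled, and further columns give no first-order gain. To our knowledge, this is the first asymptotic determination of the cp-rank for a random ensemble in which it exceeds the rank by a constant factor.

The closest earlier work concerns a single column. Finding a unit vector $v$ with $\Xi v\ge-\kappa\mathbf 1$, for a Gaussian matrix $\Xi$, is the negative spherical perceptron problem. Montanari, Zhong and Zhou [14] proved that its capacity is $(1+o(1))n_*$ when first $r\to\infty$ and then $\kappa\to\infty$. A sharp feasibility threshold at the fixed margin $-1$ is established in [15]. The scale $n_*$ comes from [14], and our result for $n>n_*$ rests on the analogue of their upper bound in a different regime. A CPF, however, needs at least $r$ solutions at once. They are tied together by the equation $QQ^T=I$, and their lengths and margins are free. This coupling produces the cp-rank curve. Our existence proof combines a weak second moment bound with concentration of measure, an idea due to Frieze [8].

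Section 2 gives the model and the theorems. Section 3 proves the lower bound on the number of columns, and Section 4 constructs factors that attain it. Section 5 compares the results with the experiments in [17]. Three technical lemmas are proved in the appendices.

## 2 The random model

### 2.1 The cp-rank law

Let $n$ and $\kappa>1$ depend on $r$, and write $p=\Phi(-\kappa)$. Throughout, $r\to\infty$ and, for a fixed $\varepsilon\in(0,1]$,
$$
n\ge r^{2+\varepsilon},\qquad \log n=r^{o(1)},\qquad \frac{np}{r\log\kappa}\to\tau\in(0,\infty).\tag{1}
$$
An event holds *with high probability* (w.h.p.) if its probability tends to one. The letter $C$ denotes positive constants that may depend on fixed parameters, but not on $r$. Vector norms are Euclidean unless marked.

In the *Gaussian model*, $W$ is $n\times r$ with independent $N(\kappa,1)$ entries. By rotation invariance, this also covers rows with covariance $I_r$ and any common mean of length $\kappa\sqrt r$.

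**Theorem 1.** *Assume (1), and let $A=WW^T$ in the Gaussian model. Then w.h.p. $A$ has rank $r$ and positive entries. Moreover:*

*(a) if $\tau<1/2$, then w.h.p. $r_{cp}(A)=r$;*

*(b) if $1/2\le\tau<1$, then w.h.p. $A$ is completely positive, and*
$$\frac{r_{cp}(A)}{r}\to 2-\sqrt{2-2\tau}\quad\text{in probability};$$

*(c) if $\tau>1$, then w.h.p. $A$ is not completely positive.*

In the *planted model*, the entries of $W$ are independent $N(\kappa,1)$ variables conditioned to be nonnegative. Here $r_{cp}(WW^T)=r$, and the issue is whether there are factors unrelated to $W$. We call $Q$, and the factor $WQ$, *foreign* if every column $q$ of $Q$ satisfies $\|q\|_\infty\le\|q\|/2$. Let $r_f$ be the least number of columns of a foreign nonnegative factor of $WW^T$, with $r_f=\infty$ if there is none.

**Theorem 2.** *Assume (1). In the planted model, w.h.p. $r_f=r$ if $\tau<1/2$, and w.h.p. $r_f=\infty$ if $\tau>1$. If $1/2\le\tau<1$, then $r_f/r\to2-\sqrt{2-2\tau}$ in probability.*

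Both theorems are governed by the increasing function
$$T(x)=1-\tfrac12(1-x)^2,\qquad 0\le x\le1.$$
The following count is heuristic and only explains this formula. One column meets its $n$ constraints with probability about $e^{-np}\approx\kappa^{-\tau r}$. The constraints distinguish directions at distance about $1/\kappa$, so each degree of freedom offers about $\kappa$ choices. Hence $r$ columns need $\tau r^2$ degrees of freedom, while an orthogonal matrix has only $r^2/2$. Now add $k=xr$ short columns. They can be given a generous margin at almost no cost. They also let the first $r$ columns depart from orthogonality by a positive semidefinite matrix of rank $k$. The supply becomes $r^2/2+rk-k^2/2=T(x)r^2$.

### 2.2 Weights and margins

In both models we write $W=\kappa\mathbf 1\mathbf 1^T+\Xi$, and $\xi_i$ denotes the $i$-th row of $\Xi$. Almost surely $W$ has full column rank. Therefore $BB^T=WW^T$ holds if and only if $B=WQ$ with $QQ^T=I_r$ [17, Lemma 1].

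For a nonzero column $q_j$ of $Q$, define its direction, weight and margin by
$$v_j=q_j/\|q_j\|,\qquad \omega_j=\|q_j\|^2,\qquad c_j=\kappa^2(\mathbf 1^Tv_j-1).$$
Then
$$
Wq_j\ge0\iff \Xi v_j\ge-(\kappa+c_j/\kappa)\mathbf 1.\tag{2}
$$
The equation $QQ^T=I_r$ gives
$$
\sum_j\omega_j=r,\qquad \sum_j\omega_j(u^Tv_j)^2=\|u\|^2\ \text{ for all }u,\qquad \sum_j\omega_jc_j\le0.\tag{3}
$$
The last relation follows from the first two, with $u=\mathbf 1$, by the Cauchy–Schwarz inequality.

### 2.3 Tail estimates

Assumption (1) implies
$$
\kappa\to\infty,\qquad \kappa^2\sim2\log(n/r),\qquad \kappa=r^{o(1)},\qquad rp\le r^{-\varepsilon+o(1)}.\tag{4}
$$
By Mills' ratio, uniformly for $|c|\le2\log\kappa$,
$$
\Phi(-\kappa-c/\kappa)=(1+o(1))e^{-c}p.\tag{5}
$$

**Lemma 1.** *Fix $M$. Let $\xi\sim N(0,I_r)$, let $v,v'$ be unit vectors, and let $t,t'\ge\kappa-M/\kappa$. For large $r$, the probability $\pi$ that both $\xi^Tv<-t$ and $\xi^Tv'<-t'$ satisfies*
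$$
\pi\le Cp\,e^{-\kappa^2\|v-v'\|^2/8},\tag{6}
$$
$$
\pi\le p\,r^{-1-\varepsilon/3}\quad\text{if }v^Tv'\le\varepsilon/8.\tag{7}
$$

*Proof.* Put $\rho=\max(v^Tv',0)$ and $t_0=\kappa-M/\kappa$. Adding the two inequalities gives $\pi\le\Phi\big(-t_0\sqrt{2/(1+\rho)}\big)$. Since $\Phi(-t)e^{t^2/2}$ is decreasing,
$$\pi\le Cp\exp\Big(-\frac{\kappa^2}{2}\cdot\frac{1-\rho}{1+\rho}\Big).$$
This implies (6). If $\rho\le\varepsilon/8$, then $(1-\rho)/(1+\rho)\ge1-\varepsilon/4$. Also $e^{-\kappa^2/2}\le C\kappa p\le r^{-1-\varepsilon+o(1)}$. Now (7) follows from $(1+\varepsilon)(1-\varepsilon/4)\ge1+\varepsilon/2$. ∎

**Lemma 2.** *In both models, the following hold w.h.p.*

*(a) $\|\xi_i\|\le2\sqrt r$ for all $i$.*

*(b) For every unit vector $u$, fewer than $r$ indices $i$ satisfy $|\xi_i^Tu|>3\kappa$.*

*Proof.* A planted row is a Gaussian row conditioned on an event of probability at least $1-rp$. Its density is therefore at most twice the Gaussian density. A Gaussian row violates (a) with probability at most $e^{-r/2}$, and $ne^{-r/2}\to0$.

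A standard Gaussian $r\times r$ matrix has spectral norm above $2\sqrt r+t$ with probability at most $e^{-t^2/2}$ [5]. Take $t=2\kappa\sqrt r$, and note that $\binom nr\le e^{\kappa^2r}$ by (4). Then w.h.p. every submatrix formed by $r$ rows of $\Xi$ has norm at most $3\kappa\sqrt r$. This gives (b). ∎

Part (a) shows that every entry of $A$ is at least $(\kappa^2-4\kappa-4)r>0$. This proves the first claim of Theorem 1.

## 3 Lower bound on the number of columns

### 3.1 Families without a feasible member

We first show that a family of small metric entropy cannot meet too many constraints. The relevant resolution is
$$\delta=\frac1{\kappa\log\kappa}.$$
A single net at this resolution does not control adversarial perturbations, so the proof uses two nets.

**Lemma 3.** *Fix $M\ge1$ and $D,\gamma>0$. Let $1\le s\le r$, and let $\mathcal V$ be a deterministic family of $r\times s$ matrices $V$ with unit columns such that*
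$$\|V\|_2^2\le M,\qquad \|v_j-v_l\|\ge\kappa^{-1/2}\quad(j\ne l).$$
*In the planted model, assume also that $\|v_j\|_\infty\le1/2$. Suppose that $\mathcal V$ contains a $\delta$-net of at most $\kappa^{Drs}$ points for the distance $\max_j\|v_j-v_j'\|$. Then w.h.p. no $V\in\mathcal V$ and $c\in[-M,M]^s$ satisfy*
$$
\Xi v_j\ge-(\kappa+c_j/\kappa)\mathbf 1\quad(1\le j\le s),\qquad \frac\tau s\sum_je^{-c_j}\ge D+\gamma.\tag{8}
$$

*Proof.* Let $h>0$ be a small constant, and put $K=hrs\log\kappa$. Given $c$ satisfying the second condition of (8), round each $c_j$ up to a multiple $\bar c_j$ of $h$, and set $t_j=\kappa+\bar c_j/\kappa$. There are at most $C^s$ resulting vectors $t$.

*The coarse net.* Fix $t$ and a point $V^0$ of the $\delta$-net. Call row $i$ *bad* if $\xi_i^Tv^0_j<-t_j-2h/\kappa$ for some $j$.

For each $j$, at most $64M/\varepsilon^2$ other columns have inner product above $\varepsilon/8$ with $v_j^0$. Apply (6) to these columns and (7) to the others. This shows that, for a Gaussian row, the $j$-th inequality occurs together with another one with probability $o(p)$. In the planted model, the same argument applied to the coordinate vectors shows that it occurs together with a negative entry of $\kappa\mathbf 1+\xi_i$ with probability $o(p)$. By (5), in both models a row is bad with probability at least $(1-o(1))e^{-3h}p\sum_je^{-c_j}$.

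For small $h$, the number of bad rows is thus binomial with mean at least $m=(D+\gamma/2)rs\log\kappa$. It is at most $K$ with probability at most
$$e^{-m}(em/K)^K\le\kappa^{-(D+\gamma/4)rs},$$
again for small $h$. By a union bound, w.h.p. every pair $(t,V^0)$ has more than $K$ bad rows.

*The fine net.* Take a $\kappa^{-3}$-net of the product of $s$ unit spheres, with at most $(3\kappa^3)^{rs}$ points. Let $V^1$ be one of its points, within distance $2\delta$ of $V^0$. Call row $i$ *rescued* if, for some $j$,
$$\xi_i^Tv_j^0<-t_j-2h/\kappa\quad\text{and}\quad\xi_i^Tv_j^1\ge-t_j-h/\kappa.$$
Write $v_j^1=\rho v_j^0+\sqrt{1-\rho^2}\,u$ with a unit vector $u\perp v_j^0$. Here $1-\rho\le2\delta^2$ and $\sqrt{1-\rho^2}\le2\delta$. Since $\kappa\delta^2=o(1/\kappa)$, the two inequalities force $\xi_i^Tu>(h/4)\log\kappa$. For a Gaussian row, $\xi_i^Tu$ and $\xi_i^Tv_j^0$ are independent. So in both models a row is rescued with probability at most $Csp\exp(-h^2\log^2\kappa/32)$.

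By the binomial tail bound, at least $K/2$ rows are rescued with probability at most $\exp(-rs\log^3\kappa/C)$. There are at most $\kappa^{Crs}$ triples $(t,V^0,V^1)$. Hence w.h.p. each triple has fewer than $K/2$ rescued rows.

*Conclusion.* Suppose that $(V,c)$ satisfies (8), and take the nearest points $V^0$ and $V^1$ of the two nets. A bad row that is not rescued satisfies $|\xi_i^T(v_j-v_j^1)|>h/\kappa>3\kappa\cdot\kappa^{-3}$ for some $j$. By Lemma 2(b), there are fewer than $rs$ such rows. The number of bad rows is then below $K/2+rs<K$, a contradiction. ∎

The entropy of a set of columns of $Q$ is controlled by the next lemma, which is proved in Appendix A.

**Lemma 4.** *Let $1\le\ell\le s\le r$ and $0<\delta'<1$. Consider the $r\times s$ matrices of spectral norm at most one that have at least $\ell$ singular values equal to one. They can be covered by $(C/\delta')^{rs-\ell^2/2}$ balls of radius $\delta'$ in the spectral norm, where $C$ is an absolute constant.*

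### 3.2 Selection of columns

An arbitrary CPF may contain very short columns, nearly parallel columns, and columns of very different margins. We extract about $r$ columns to which Lemma 3 applies. Call $Q$ *admissible* if $QQ^T=I_r$, $WQ\ge0$ and, in the planted model, $Q$ is foreign.

**Proposition 1.** *Assume (1). In both models:*

*(a) if $\tau>1$, then w.h.p. there is no admissible $Q$;*

*(b) if $x\in[0,1)$ is fixed and $T(x)<\tau<1$, then w.h.p. there is no admissible $Q$ with at most $(1+x)r$ columns.*

*Proof.* Any subset of the unit sphere contains a $\delta$-net of size $(C/\delta)^r=\kappa^{(1+o(1))r}$. Apply Lemma 3 with $s=1$ and use (2). For each fixed $c_*<\log\tau$, we find that w.h.p. every nonzero column of every admissible $Q$ has margin greater than $c_*$. If $\tau>1$, choosing $c_*>0$ contradicts (3). This proves (a).

In (b) we have $\tau>1/2$, so we may assume that all margins exceed $-1$. Let $k=\lfloor xr\rfloor$, let $Q$ be admissible with at most $r+k$ columns, and fix a small $\eta>0$. Put
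$$H=\{j:\ \omega_j\ge\eta,\ c_j\le1/\eta\}.$$
The columns with $\omega_j<\eta$ have total weight at most $2\eta r$. Since $\sum_j\omega_j(c_j+1)\le r$, those with $c_j>1/\eta$ have total weight at most $\eta r$. Therefore
$$\sum_{j\in H}\omega_j\ge(1-3\eta)r,\qquad \sum_{j\in H}\omega_jc_j\le-\sum_{j\notin H}\omega_jc_j\le3\eta r.$$
Using $e^{-c}\ge1-c$, we obtain
$$
\sum_{j\in H}\omega_je^{-c_j}\ge(1-6\eta)r.\tag{9}
$$

Go through $H$ in order of increasing margin. Keep $j$ if $v_j$ is at distance at least $\kappa^{-1/2}$ from all directions kept so far. Otherwise, transfer its weight to a kept direction within that distance. Let $\tilde\omega_j$ be the resulting weights of the kept columns. The second relation of (3) gives $\tilde\omega_j\le1+o(1)$. Weight moves only to columns of smaller or equal margin, so (9) remains true for the new weights.

Put $s=\lfloor(1-4\eta)r\rfloor$. For large $r$, each ratio $\tilde\omega_j/\sum_l\tilde\omega_l$ is at most $1/s$. In particular, at least $s$ columns are kept. Let $S$ consist of the $s$ kept columns of smallest margin. Then
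$$
\frac1s\sum_{j\in S}e^{-c_j}\ \ge\ \frac{\sum_j\tilde\omega_je^{-c_j}}{\sum_j\tilde\omega_j}\ \ge\ 1-6\eta.\tag{10}
$$

The matrix $I-Q_SQ_S^T$ is positive semidefinite of rank at most $r+k-s$. Thus $Q_S$ has norm at most one and has at least $\ell=s-k$ singular values equal to one. Here $\ell\ge1$ if $\eta$ is small.

Take all $r\times s$ matrices with these two properties and with column norms at least $\sqrt\eta$, and normalize their columns. Let $\mathcal V$ consist of the results that satisfy the conditions on columns in Lemma 3. This family is deterministic, it contains $(v_j)_{j\in S}$, and its members satisfy $\|V\|_2^2\le1/\eta$. Lemma 4 with $\delta'=\delta\sqrt\eta/4$ gives a $\delta$-net inside $\mathcal V$ of size at most $\kappa^{(D_\eta+o(1))rs}$, where
$$D_\eta=1-\frac{(1-4\eta-x)^2}{2(1-4\eta)}.$$
As $\eta\to0$, we have $D_\eta\to T(x)<\tau$. So we may fix $\eta$ with $(1-6\eta)\tau>D_\eta$. Then (2) and (10) contradict Lemma 3 with $M=1/\eta$. ∎

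## 4 Construction of the factors

This section proves the converse.

**Proposition 2.** *Assume (1), and fix $x\in[0,1)$ with $\tau<T(x)$. In both models, w.h.p. there is a foreign row-orthonormal $Q$ with $r+\lfloor xr\rfloor$ columns such that $WQ$ is entrywise positive.*

The two propositions imply Theorems 1 and 2. For $\tau<1/2$, take $x=0$ in Proposition 2. For $1/2\le\tau<1$, let $x$ approach the root $1-\sqrt{2-2\tau}$ of $T(x)=\tau$ from above in Proposition 2, and from below in Proposition 1(b). At $\tau=1/2$ the bound from below is simply the rank. For $\tau>1$, use Proposition 1(a).

It suffices to prove Proposition 2 in the Gaussian model. Indeed, choose a constant $\lambda>1$ with $\lambda\tau<T(x)$. Among $\lceil\lambda n\rceil$ Gaussian rows, w.h.p. at least $n$ are nonnegative, because $rp\to0$. The first $n$ nonnegative rows of an infinite Gaussian sequence have the planted law. A matrix $Q$ that works for all $\lceil\lambda n\rceil$ rows works for these.

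### 4.1 A random family of transformations

Fix $\gamma\in(0,1)$ with $\tau<T((1-\gamma)x)$, and put
$$k=\lfloor xr\rfloor,\qquad k'=\lfloor(1-\gamma)k\rfloor,\qquad \theta=\frac1{\log^2\kappa},\qquad \beta=1+\frac{\log\kappa}{\kappa^2}.$$
Let $P_m=I_m-\mathbf 1\mathbf 1^T/m$. Let $\Gamma$ be $r\times k$ with independent $N(0,1/r)$ entries, and define
$$X=\frac\beta r\mathbf 1_r\mathbf 1_k^T+P_r\Gamma P_k,\qquad L=(I-\theta XX^T)^{1/2},\qquad Q_0=[\,L,\ \sqrt\theta X\,].$$
If $x=0$, we take $Q_0=L=I$, and the conditions on $\Gamma$ below are void. Clearly $Q_0Q_0^T=I$. We call the first $r$ columns *main* and the other $k$ columns *extra*. Let $V_0$ be $Q_0$ with its columns normalized, and let $G=\Gamma P_k\Gamma^T$.

For a suitable constant $C_0$, the following hold w.h.p.

- **(G1)** $\|\Gamma\|_2\le3$. Hence $\|X\|_2\le3$, and $L$ is well defined.
- **(G2)** The squared norms of the rows of $X$ are within $r^{-1/3}$ of $k/r$. Those of its columns are within $r^{-1/3}$ of $1$.
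- **(G3)** Distinct columns of $V_0$ have inner products of absolute value at most $r^{-1/3}$.
- **(G4)** All principal minors of $G$ of order at most $k'$ are at least $C_0^{-r}$.

Standard Gaussian estimates give (G1) and (G2). They also give the bound $O(\sqrt{\log r/r})$ for the off-diagonal entries of $XX^T$ and $X^TX$. For (G3), it remains to bound the entries of $LX$. Replacing $\Gamma$ by $O\Gamma$, for a rotation $O$ fixing $\mathbf 1$, replaces $LX$ by $OLX$. So each column of $LX$ is a vector with equal entries of size $O(1/r)$, plus a vector of norm at most $3$ with uniform direction in $\mathbf 1^\perp$. Its entries are therefore $O(\sqrt{\log r/r})$, simultaneously for all columns w.h.p.

For (G4), note that $G$ is the Gram matrix of $r$ independent $N(0,I_{k-1}/r)$ vectors. A principal minor of order $m$ is distributed as a product of independent variables $\chi^2_{k-l}/r$, $1\le l\le m$. For $m\le k'$, its reciprocal has mean $\prod_{l\le m}r/(k-l-2)\le C^r$. Markov's inequality and a union bound over the $2^r$ minors give (G4).

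From now on, $\Gamma$ is conditioned on (G1)–(G4). Let $O$ be an independent Haar-distributed rotation fixing $\mathbf 1$, and set
$$Q=OQ_0,\qquad V=OV_0.$$
Then $\|V\|_2\le5$. Since $X^T\mathbf 1=\beta\mathbf 1$ and $XX^T\mathbf 1=(\beta^2k/r)\mathbf 1$, we have
$$(\mathbf 1^Tv_j)^2=\frac{1-\theta\beta^2k/r}{1-\theta k/r+O(r^{-1/3})}\ \ \text{(main)},\qquad \mathbf 1^Tv_j=\beta+O(r^{-1/3})\ \ \text{(extra)}.$$
Because $\kappa^2\theta(\beta^2-1)\to0$, the main columns have margin $o(1)$. The extra columns have margin $\log\kappa+o(1)$.

We ask for a little slack. For $\xi\sim N(0,I_r)$, define the events
$$E_j=\{\xi^Tv_j<-\kappa\mathbf 1^Tv_j+\kappa^{-2}\},\qquad F_Q=\bigcap_jE_j^c.$$
By (5),
$$
\mathbb P(E_j)=(1+o(1))p\ \ \text{(main)},\qquad \mathbb P(E_j)=(1+o(1))p/\kappa\ \ \text{(extra)}.\tag{11}
$$
In particular, $\mathbb P(F_Q)=1-o(1)$.

### 4.2 The second moment

Let $Q,Q'$ be two members of the family, with normalized matrices $V,V'$. Put
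$$R=V^TV',\qquad \zeta=r^{-\varepsilon/20},\qquad \Delta=\frac{\log\kappa}{\kappa},\qquad Y^2=\sum_{j,l}\big(|R_{jl}|-\zeta/2\big)_+^2.$$
Let $\nu$ be the number of pairs $(j,l)$ of main columns with $\|v_j-v_l'\|\le\Delta$. By (G3), these pairs form a matching.

The next two lemmas bound the gain from close columns and the probability that they occur. They are proved in Appendices B and C.

**Lemma 5.** *Uniformly in $Q$ and $Q'$,*
$$\Big(\frac{\mathbb P(F_Q\cap F_{Q'})}{\mathbb P(F_Q)\mathbb P(F_{Q'})}\Big)^n\le\exp\Big(r^{1-\varepsilon/2}+o(r)\,Y^2+(\tau+o(1))\,\nu r\log\kappa\Big).$$

**Lemma 6.** *Fix $\tau'<T((1-\gamma)x)$, and let $r$ be large. For every set $S$ of $s\ge1$ main indices and every fixed matrix $U=(u_j)_{j\in S}$ with $\|U\|_2\le5$,*
$$\mathbb P_Q\big(\|v_j-u_j\|\le\Delta\text{ for all }j\in S\big)\le\kappa^{-\tau'rs}.$$

Let $\mathcal I(Q)$ be the indicator that all entries of $V$ are at most $r^{-1/3}$ in absolute value. The randomness of $O$ gives $\mathbb E\,\mathcal I(Q)\to1$. Define
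$$Z(\Xi)=\mathbb E_Q\Big[\mathcal I(Q)\prod_{i=1}^n\frac{\mathbb 1\{\xi_i\in F_Q\}}{\mathbb P(F_Q)}\Big].$$
Then $\mathbb EZ\to1$. Also, $\mathbb EZ^2$ is at most the mean of the bound in Lemma 5 over independent $Q$ and $Q'$. We estimate this mean with $Q'$ fixed.

Given $\Gamma$, the variable $Y$ is a $25$-Lipschitz function of $O$ in the Frobenius norm. Each entry of $R$ exceeds $\zeta/2$ in absolute value with probability at most $2e^{-\zeta^2r/C}$, so the median of $Y$ is zero. Concentration on $SO(r-1)$ [13] gives $\mathbb P(Y>t)\le2e^{-rt^2/C}$. Hence, for a larger $C$,
$$
\mathbb E\,e^{rY^2/C}\le C.\tag{12}
$$

Choose $\tau<\tau''<\tau'<T((1-\gamma)x)$. There are at most $r^{2s}$ matchings of size $s$ between main columns, so Lemma 6 gives
$$
\mathbb E\,e^{\tau''\nu r\log\kappa}\le1+\sum_{s\ge1}r^{2s}\kappa^{-(\tau'-\tau'')rs}\le2.\tag{13}
$$
Apply Hölder's inequality, with a fixed exponent in $(1,\tau''/\tau)$ on the factor containing $\nu$. By (12) and (13), $\mathbb EZ^2\le C\exp(r^{1-\varepsilon/2})$. Consequently,
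$$
\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge C^{-1}\exp(-r^{1-\varepsilon/2}).\tag{14}
$$

### 4.3 Postprocessing

We now turn (14) into an exact factorization that exists with high probability. For a set $\mathcal A$ in a standard Gaussian space, the concentration inequality
$$\mathbb P(\mathcal A)\,\mathbb P\big(\operatorname{dist}(\Xi,\mathcal A)\ge t\big)\le e^{-t^2/4}$$
holds [13]. Take $\mathcal A=\{Z>0\}$ and $t=\mu\sqrt r$, where $\mu=r^{-\varepsilon/8}$. By (14), w.h.p.
$$\Xi=\Xi'+N,\qquad Z(\Xi')>0,\qquad \|N\|_F\le\mu\sqrt r.$$
So there is a member $Q$ of the family with $\mathcal I(Q)=1$ such that all rows of $\Xi'$ lie in $F_Q$. Its columns have norm at least $\sqrt\theta/2\ge1/\kappa$. With $d_j=\|Nq_j\|$, we obtain
$$
(WQ)_{ij}\ge\kappa^{-3}-d_j,\qquad \|d\|=\|NQ\|_F=\|N\|_F\le\mu\sqrt r.\tag{15}
$$

One plane rotation removes the remaining negative entries. Let $m=Q^T\mathbf 1$, so that $\|m\|=\sqrt r$ and $0<m_j\le1$. Put
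$$a=\frac m{\sqrt r},\qquad b=\frac{m+d}{\|m+d\|},\qquad \rho=a^Tb\ge0.$$
Then $\|b-\rho a\|\le2\mu$, and
$$
\sqrt r\,(b_j-a_j)=(1+O(\mu))d_j+O(\mu),\qquad \sqrt r\,(a_j+b_j)=O(1+d_j).\tag{16}
$$
The matrix
$$\Omega=\Big(I-\frac{(a+b)(a+b)^T}{1+\rho}\Big)(I-2bb^T)$$
is a product of two reflections, so it is orthogonal. For every vector $y$,
$$
\Omega^Ty=y+(y^Ta)(b-a)-\frac{y^T(b-\rho a)}{1+\rho}\,(a+b).\tag{17}
$$

Let $y=\kappa m+Q^T\xi_i$ be the $i$-th row of $WQ$. By Lemma 2(a), $y^Ta=(1+o(1))\kappa\sqrt r$. Since $m\perp b-\rho a$, the same lemma gives $|y^T(b-\rho a)|\le4\mu\sqrt r$. Now (15)–(17) yield
$$(WQ\Omega)_{ij}\ge\kappa^{-3}-d_j+(1-o(1))\kappa d_j-C\kappa\mu-C\mu(1+d_j).$$
The right side is positive for large $r$, because $\kappa\to\infty$ and $\kappa^4\mu\to0$.

Finally, apply (17) to the rows of $Q$. By (16), each column of $Q\Omega$ differs from the corresponding column of $Q$ by $O(\mu)$ in norm. This is $o(\|q_j\|)$, and $\mathcal I(Q)=1$. Hence $Q\Omega$ is foreign, and Proposition 2 is proved. ∎

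## 5 Comparisons

In the worst case, the cp-rank is quadratic in the rank [1]. In the Gaussian model, under (1) with $\tau\ne1$, it is w.h.p. either below $2r$ or infinite. Theorem 1(b) also supplies matrices of the kind sought in [17, Section 6.3]. Every number in $(1,2)$ is the limiting ratio of cp-rank to rank for some $\tau$, and sampling such a matrix requires only Gaussian variables. For these matrices, no procedure can reduce a weak CPF to one with $r$ columns.

Theorem 2 suggests a mechanism for the benefit of weak CPF reported in [17, Section 5.1]. For $\tau<1/2$, an algorithm with $r_+=r$ need not locate the planted factor, since foreign factors exist. For $\tau>1/2$ these disappear, and every nonnegative factor with $r$ columns has a column strongly correlated with a planted one. Taking $r_+=1.5r$ restores foreign factors for $\tau<7/8$, and taking $r_+=2r$ restores them for $\tau<1$. For $\tau>1$, no value of $r_+$ does so.

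This comparison is only qualitative. The experiments use thresholded uniform entries and small ranks, while our error terms decay very slowly. We do not prove that any particular algorithm finds the factors.

## 6 Conclusions

For Gaussian Gram matrices in the range (1), we located the threshold at which the cp-rank leaves the rank and the threshold at which complete positivity is lost. They differ by a factor of two in the number of rows. Between them, the cp-rank follows the curve $(2-\sqrt{2-2\tau})r$, and it is attained to first order by $r$ long columns together with a set of short ones.

The condition $n\ge r^{2+\varepsilon}$ ensures that a typical row violates no constraint. We expect, but have not proved, that the law persists when $n/r\to\infty$ more slowly. The critical case $\tau=1$ is not covered. It also remains open how large $\tau$ can be for a polynomial-time algorithm to find a factor with a prescribed number of columns.

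## Appendix A. Proof of Lemma 4

We use Szarek's entropy bounds in the spectral norm [16]. For $0<t<1$, the group $O(\ell)$ has a $t$-net of size at most $(C/t)^{\ell(\ell-1)/2}$. The orthogonal projections of rank $\ell$ in $\mathbb R^m$ have a $t$-net of size at most $(C/t)^{\ell(m-\ell)}$. In both cases $C$ is absolute.

A matrix in the lemma maps some $\ell$-dimensional subspace of $\mathbb R^s$ isometrically onto a subspace of $\mathbb R^r$. It maps the orthogonal complement of the first into that of the second. Replace both subspaces by their nearest net points. Subspaces whose projections differ by a small $t$ are carried to each other by an orthogonal map within $Ct$ of the identity. So the matrix is within $Ct$ of
$$U_1\operatorname{diag}(O_1,K)\,U_2^T.$$
Here $U_1$ and $U_2$ are orthogonal matrices fixed by the two net points, $O_1\in O(\ell)$, and $K$ is an $(r-\ell)\times(s-\ell)$ matrix of norm at most one. By volume comparison, such $K$ have a $t$-net of size at most $(3/t)^{(r-\ell)(s-\ell)}$.

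Take $t=\delta'/C$. The total exponent is
$$\ell(r-\ell)+\ell(s-\ell)+\frac{\ell(\ell-1)}2+(r-\ell)(s-\ell)\le rs-\frac{\ell^2}2.\qquad∎$$

## Appendix B. Proof of Lemma 5

Write $F=F_Q$ and $F'=F_{Q'}$, and let $E_l'$ be the events belonging to $Q'$. Put
$$J=\{j:\ \max_l|R_{jl}|>\zeta\},\qquad F_0=\bigcap_{j\notin J}E_j^c.$$

**Step 1: small correlations.** We claim that
$$
\mathbb P(F_0\cap F')-\mathbb P(F_0)\mathbb P(F')\le C\kappa^4rp^2.\tag{18}
$$
Let $\ell=\lceil2/\varepsilon\rceil+1$. Consider a set $S$ of indices outside $J$ and a set $S'$ of indices of $Q'$, with $|S|+|S'|\le\ell+1$. The variables $\xi^Tv_j$ ($j\in S$) and $\xi^Tv_l'$ ($l\in S'$) have covariance matrix $I+O(\zeta)$.

Multiply their cross-covariance block $R_{SS'}$ by $t\in[0,1]$. Let $\varphi_t$ be the resulting density, and let $\pi_{SS'}(t)$ be the probability that all the corresponding events $E_j$ and $E_l'$ occur. The dimension is bounded, so
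$$\varphi_t(z)\le Ce^{-(1-C\zeta)\|z\|^2/2},\qquad |\partial_t^2\varphi_t(z)|\le C\|R_{SS'}\|_F^2(1+\|z\|)^4\varphi_t(z).$$
Integrate over the region defining the events. Since $\kappa^2\zeta\to0$, we get
$$\pi_{SS'}(t)\le Cp^{|S|+|S'|},\qquad |\pi_{SS'}''(t)|\le C\kappa^4\|R_{SS'}\|_F^2\,p^{|S|+|S'|}.$$
Also $\partial_t\varphi_t=\sum_{j\in S,\,l\in S'}R_{jl}\,\partial_j\partial_l\varphi_t$, and $\varphi_0$ is a product of two densities. Therefore
$$\pi_{SS'}'(0)=\sum_{j\in S,\ l\in S'}R_{jl}\,\alpha_j(S)\,\alpha_l'(S'),$$
where $|\alpha_j(S)|\le C\kappa p^{|S|}$ and $|\alpha_l'(S')|\le C\kappa p^{|S'|}$.

Expand both terms of (18) by inclusion–exclusion up to order $\ell$. They correspond to $t=1$ and $t=0$. By the Bonferroni inequalities, the truncation errors are at most $C(rp)^{\ell+1}\le Crp^2$. Terms with $S$ or $S'$ empty cancel. In the other terms, expand $\pi_{SS'}(1)-\pi_{SS'}(0)$ by Taylor's formula.

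For fixed sizes $|S|$ and $|S'|$, the first-order terms sum to $\alpha^TR\alpha'$, where $\alpha_j=\sum_{S\ni j}\alpha_j(S)$ and $\alpha'$ is defined likewise. Since $rp\le1$, the entries of $\alpha$ and $\alpha'$ are $O(\kappa p)$. As $\|R\|_2\le25$, this sum is $O(\kappa^2rp^2)$. The remainders sum to at most $C\kappa^4p^2\|R\|_F^2\le C\kappa^4rp^2$. This proves (18).

**Step 2: the indices in $J$.** On the one hand,
$$\mathbb P(F)\mathbb P(F')\ge\mathbb P(F_0)\mathbb P(F')-\sum_{j\in J}\mathbb P(E_j).$$
On the other hand, for $j\in J$, consider the event that $E_j$ occurs and no other $E_{j'}$ or $E_l'$ does. These events are disjoint. They lie in $F_0\cap F'$ and outside $F$. Hence
$$\mathbb P(F\cap F')\le\mathbb P(F_0\cap F')-\sum_{j\in J}\Big(\mathbb P(E_j)-\sum_{j'\ne j}\mathbb P(E_j\cap E_{j'})-\sum_l\mathbb P(E_j\cap E_l')\Big).$$
Subtract, and use (18), (G3) and (7). This gives
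$$
\mathbb P(F\cap F')-\mathbb P(F)\mathbb P(F')\le C\kappa^4rp^2+4|J|\,p\,r^{-\varepsilon/3}+\sum_{R_{jl}>\varepsilon/8}\mathbb P(E_j\cap E_l').\tag{19}
$$

**Step 3: the size of each term.** Multiply (19) by $n/(\mathbb P(F)\mathbb P(F'))=(1+o(1))n$, and recall that $np=(\tau+o(1))r\log\kappa$. By (4), the first term becomes at most $r^{1-\varepsilon/2}$. Since $|J|\le4Y^2/\zeta^2=4r^{\varepsilon/10}Y^2$, the second becomes $o(r)Y^2$.

The last sum has at most $CY^2$ terms. A pair with $\|v_j-v_l'\|>\Delta$ contributes at most $Cnp\,e^{-\log^2\kappa/8}=o(r)$, by (6). A pair containing an extra column contributes at most $Cnp/\kappa=o(r)$, by (11). Each of the remaining $\nu$ pairs contributes at most $(\tau+o(1))r\log\kappa$. The lemma follows from $1+u\le e^u$. ∎

## Appendix C. Proof of Lemma 6

**Step 1: the rotation.** Fix $\Gamma$, and expose the vectors $v_j$, $j\in S$, in order. Let $j$ be the $m$-th index, with $m\le r-2$. The $j$-th coordinate vector is at distance at least $1/\sqrt2$ from the span of $\mathbf 1$ and the earlier coordinate vectors. Moreover, $L=I+o(1)$ in norm and $L\mathbf 1$ is a multiple of $\mathbf 1$. So $v_j$ is at distance at least $1/2$ from the span of $\mathbf 1$ and the earlier columns.

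Conditionally on those columns, $v_j$ is therefore uniform on a sphere of radius at least $1/2$ in an affine space of dimension $r-m$. It falls in a given ball of radius $\Delta$ with probability at most $(C\Delta)^{r-m-1}$. Multiplying these bounds, we find that the event in the lemma has conditional probability at most
$$
(C\Delta)^{rs-s^2/2-3s/2}=\kappa^{-(1-o(1))(rs-s^2/2)},\tag{20}
$$
uniformly in $s$. If $s\le(1-x)^2r$, then $rs-s^2/2\ge T(x)rs$, and the lemma follows. This includes all $s$ when $x=0$.

**Step 2: the Gram matrix.** Now let $x>0$ and $s>(1-x)^2r$. The event in the lemma implies
$$\|V_S^TV_S-U^TU\|_F\le10\Delta\sqrt r.$$
By (G2), the matrices $(I-\theta XX^T)_{SS}$ and $(1-\theta k/r)V_S^TV_S$ differ by $O(r^{-1/3})$ in spectral norm. Also, $XX^T-G$ has rank at most three and bounded norm. Hence the event forces $G_{SS}$ to lie within Frobenius distance $C\Delta\sqrt r/\theta$ of a fixed matrix. This condition involves $\Gamma$ only.

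Consider the entries $G_{jl}$ with $j,l\in S$, $l<j$, and $l$ among the first $k'$ elements of $S$. Their number is
$$\mathcal N=\frac{s^2}2-\frac{(s-k')_+^2}2-O(r)\ge\frac{r^2}C.$$
Drop the conditioning on (G1)–(G4), at the cost of a factor two, and expose the Gaussian vectors that define $G_{SS}$ in order. Given the earlier vectors, the selected entries of row $j$ are Gaussian with covariance $G_{II}/r$, where $I$ is a set of at most $k'$ earlier indices. If $\det G_{II}\ge C_0^{-r}$, as (G4) requires, their conditional density is at most $r^{|I|/2}C_0^{r/2}$.

The law of the selected entries, restricted to (G4), thus has density at most $r^{\mathcal N/2}C^{r^2}$. A ball of radius $t$ in $\mathbb R^{\mathcal N}$ has volume at most $(Ct/\sqrt{\mathcal N})^{\mathcal N}$. So the condition on $G_{SS}$ has probability at most
$$C^{r^2}(\Delta/\theta)^{\mathcal N}=\kappa^{-(1-o(1))\mathcal N}.$$

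Multiply this by (20). The total exponent of $1/\kappa$ is $(1-o(1))\big(rs-(s-k')_+^2/2\big)$. Since $(s-k')_+^2/s$ is nondecreasing in $s$,
$$rs-\frac{(s-k')_+^2}2\ge T(k'/r)\,rs.$$
As $T(k'/r)\to T((1-\gamma)x)>\tau'$, the lemma follows. ∎

## References

1. F. Barioli, A. Berman. The maximal cp-rank of rank $k$ completely positive matrices. *Linear Algebra Appl.* 363 (2003).
2. A. Berman, N. Shaked-Monderer. *Completely Positive Matrices*. World Scientific, 2003.
3. I. M. Bomze, W. Schachinger, R. Ullrich. New lower bounds and asymptotics for the cp-rank. *SIAM J. Matrix Anal. Appl.* 36 (2015).
4. S. Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. *Math. Program.* 120 (2009).
5. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland, 2001.
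6. P. J. C. Dickinson, L. Gijben. On the computational complexity of membership problems for the completely positive cone and its dual. *Comput. Optim. Appl.* 57 (2014).
7. H. Fawzi, P. A. Parrilo. Self-scaled bounds for atomic cone ranks: applications to nonnegative rank and cp-rank. *Math. Program.* 158 (2016).
8. A. M. Frieze. On the independence number of random graphs. *Discrete Math.* 81 (1990).
9. S. Gribling, D. de Laat, M. Laurent. Lower bounds on matrix factorization ranks via noncommutative polynomial optimization. *Found. Comput. Math.* 19 (2019).
10. P. Groetzner, M. Dür. A factorization method for completely positive matrices. *Linear Algebra Appl.* 591 (2020).
11. K. Huang, N. D. Sidiropoulos, A. Swami. Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition. *IEEE Trans. Signal Process.* 62 (2014).
12. R. Krone, K. Kubjas. Uniqueness of nonnegative matrix factorizations by rigidity theory. *SIAM J. Matrix Anal. Appl.* 42 (2021).
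13. M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.
14. A. Montanari, Y. Zhong, K. Zhou. Tractability from overparametrization: the example of the negative perceptron. *Probab. Theory Related Fields* 188 (2024).
15. OpenAI. Microscopic jamming in the negative spherical perceptron. Preprint, github.com/openai/math, 2026.
16. S. J. Szarek. Metric entropy of homogeneous spaces. *Banach Center Publ.* 43 (1998).
17. Z. Zhang, B. Li. Exterior point method for completely positive factorization. arXiv:2102.08048, 2021.
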